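# A Sharp Battery–Freshness Law for All Non-Decreasing Age Penalties under Poisson Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source harvests single units of energy according to a Poisson process, stores at most $B$ of them, and spends one on each status update. Updates are delivered instantly and without error. For a non-decreasing penalty of the Age of Information, let $\varepsilon_B$ be the amount by which the optimal online average penalty exceeds that of periodic updating at the mean harvesting rate. We prove that
$$\varepsilon_B\le\frac{\sigma_b}{\sigma_B}\,\varepsilon_b\qquad(1\le b\le B)$$
for every such penalty, where $\sigma_B=2B+\frac53+o(1)$ is an explicit sequence. The factor is the best possible for every pair $(b,B)$. It is attained by a deadline equal to the mean energy inter-arrival time. In particular, enlarging the battery from $b$ to $2b+1$ units always removes more than half of a finite, positive excess, while enlarging it to $2b$ units need not. The law holds for the whole age distribution, so one policy delivers the improvement for all penalties at once. The proof rests on an exact test for the same model: a single recursion gives the smallest battery that meets any prescribed family of age-violation constraints, together with a policy that meets them.

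**Index Terms:** Age of information; energy harvesting; battery capacity; non-linear age penalty; age-violation probability; threshold policy.

## I. Introduction

The Age of Information $\Delta(t)$ measures how long ago the receiver's freshest update was generated [2]. Applications differ in how they suffer from stale data, so performance is often measured by the time average of $p(\Delta(t))$ for a non-decreasing penalty $p$ [3]. An energy harvesting source would ideally update periodically, but its energy arrives at random. It uses a battery to turn irregular arrivals into regular updates.

Bacinoglu, Sun, Uysal and Mutlu [1] showed how to operate a given battery. For Poisson arrivals and a broad class of penalties, it is optimal to update when the age reaches a threshold that is non-increasing in the battery level. For the linear penalty they also computed the optimal values up to $B=4$. The gains were concentrated at the smallest sizes, which suggested that a sensor needs little storage.

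This leaves open how large the battery should be. The battery is fixed when the sensor is built, whereas the penalty depends on the application and may not be known. An application may also impose several tail constraints in place of one average. We therefore ask two questions. How much improvement does a larger battery guarantee, whatever the penalty? And what is the smallest battery that meets a given freshness requirement? We answer both exactly in the model of [1].

### A. Contributions

All results assume unit Poisson energy arrivals, online policies, and instantaneous error-free updates.

- For every pair of capacities $b\le B$, we find the largest fraction of the excess penalty that can remain when the battery grows from $b$ to $B$. It is $\sigma_b/\sigma_B$ (Theorem 1). The result is not asymptotic and needs no convexity or smoothness of the penalty.
- We prove this law in stochastic order. For any policy with capacity $b$, one threshold policy with capacity $B$ shrinks the excess violation probability by this factor at every age.
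- We characterize all achievable families of age-violation constraints by a recursion that does not depend on $B$ (Theorem 2). It gives the minimum capacity and the thresholds.
- We express the optimal average penalty as a convex program in $B$ variables (Corollary 2).

### B. Paper Organization

Section II reviews earlier work and Section III gives the model. Section IV states the results, Section V evaluates them, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

Online age minimization with Poisson energy arrivals was studied for unit and infinite batteries in [4], [5]. For the average age and any finite battery, the optimality of monotone thresholds was proved in [6] and independently by Arafa, Yang, Ulukus and Poor [7]. The latter also express the thresholds in terms of the optimal age. The extension to non-linear penalties is due to [1], which is the closest work to ours. These papers optimize one objective for one capacity.

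On the dependence on capacity, Wu, Yang and Wu [5] gave a policy whose excess average age is $O((\log B/B)^2)$. That bound is asymptotic and concerns the linear penalty. Theorem 1 compares the optima at any two finite capacities, for all penalties. The worst case has order $1/B$, although a particular penalty can improve faster.

Age-violation probabilities were computed by Zheng, Zhou, Jiang and Niu [8] for fixed queueing disciplines with harvested energy. Tunc and Panwar [9] minimize the probability of hitting one age limit through a Markov decision process. Theorem 2 treats any number of limits together, over all online policies.

The constants in our law are classical. The number $1/\sigma_B$ is the loss probability of a critically loaded M/D/1 queue with $B$ waiting places (see [10]). The sum that defines it is the renewal function of the uniform distribution (see [11]). We derive the properties we need. The proofs also borrow the maximal-partial-sum argument behind Riesz's rising sun lemma, Doeblin's contraction argument, and an interpolation modelled on degree elevation of Bernstein polynomials.

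## III. System Model

Energy units arrive according to a Poisson process $H(t)$. We choose the time unit so that its rate is one. The battery holds at most $B\ge1$ units, and a unit that finds it full is lost. An update consumes one unit and resets the age to zero. If an arrival and an update coincide, the arrival is processed first.

The battery level $E(t)$ and the age $\Delta(t)$ are right-continuous, with $E(0)=\Delta(0)=0$. We write $N_x$ for a Poisson variable of mean $x$.

**Definition 1.** A policy is *online* if it updates only when energy is available and its update times are stopping times. The filtration may include private randomness, provided $H$ is adapted and its future increments are independent of the past.

**Definition 2** ([1]). A *monotone threshold policy* has thresholds $\infty>\tau_1\ge\dots\ge\tau_B\ge0$. It updates as soon as the battery level is some $\ell\ge1$ and the age is at least $\tau_\ell$. We put $\tau_0=\infty$ and $\tau_{B+1}=0$.

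**Definition 3.** An *age penalty* is any non-decreasing function $p:[0,\infty)\to[0,\infty)$.

The average penalty of a policy $\pi$, and its optimal value over online policies with capacity $B$, are
$$\bar p_\pi=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tp(\Delta(s))\,ds,\qquad \bar p^*_B=\inf_\pi\bar p_\pi .$$
Periodic updating at the harvesting rate makes the age uniform on $[0,1]$. Its tail is $(1-x)^+$ and its cost is $\bar p_\infty=\int_0^1p(x)\,dx$. The *excess penalty* is
$$\varepsilon_B(p)=\bar p^*_B-\bar p_\infty .$$

The age-violation probability of $\pi$ is
$$T_\pi(x)=\limsup_{t\to\infty}T_{\pi,t}(x),\qquad T_{\pi,t}(x)=\frac1t\int_0^t\Pr(\Delta(s)>x)\,ds .$$

**Definition 4.** An *age requirement* is any function $g:[0,\infty)\to[0,1]$ with $g(0)=1$. A policy *meets* $g$ if $T_\pi(x)\le g(x)$ for all $x$.

Setting $g(x)=1$ imposes no constraint at $x$, so finite lists of constraints are included.

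## IV. Main Results

Let $\sigma_0=1$, and for $n\ge1$ let
$$\sigma_n=1+\sum_{k=1}^{n}\frac{(-k)^{n-k}}{(n-k)!}\,e^{k}. \tag{1}$$
Thus $\sigma_1=1+e$ and $\sigma_2=1+e^2-e$. Appendix C shows that
$$\left|\sigma_n-2n-\tfrac53\right|\le0.01\,(0.4)^{n-2}\qquad(n\ge2). \tag{2}$$

**Theorem 1.** *Let $1\le b\le B$.*

*(a) For every online policy $\pi$ with capacity $b$, there is a monotone threshold policy $\pi'$ with capacity $B$ such that, for all $x\ge0$,*
$$T_{\pi'}(x)-(1-x)^+\le\frac{\sigma_b}{\sigma_B}\Big(T_\pi(x)-(1-x)^+\Big).$$

*(b) For every age penalty $p$,*
$$0\le\varepsilon_B(p)\le\frac{\sigma_b}{\sigma_B}\,\varepsilon_b(p).$$

*(c) For $p(x)=\mathbf 1\{x>1\}$ we have $\varepsilon_n(p)=1/\sigma_n$ for all $n\ge1$. Hence the factor in (a) and (b) cannot be reduced for any pair $(b,B)$. It remains the best possible over the unbounded, sub-exponential penalties of [1].*

*Proof.* See Appendix E. ∎

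So $\sigma_B\varepsilon_B(p)$ is non-increasing in $B$, and $\bar p^*_B\to\bar p_\infty$ whenever some $\bar p_b^*$ is finite. In relative terms, no penalty gains less from storage than a deadline at the mean energy inter-arrival time.

**Corollary 1.** *For each $b\ge1$, the smallest $B$ such that $\varepsilon_B(p)\le\frac12\varepsilon_b(p)$ for every age penalty is $B=2b+1$.*

*Proof.* By (2) and $\sigma_1=1+e$, we have $\sigma_{2b}<2\sigma_b<\sigma_{2b+1}$. Apply Theorem 1. ∎

### A. The Achievable Age Requirements

All sequences below vanish at negative indices. For a sequence $h$, define
$$K_\ell(h,x)=h_\ell-\sum_{j\ge0}h_{\ell-j}\Pr(N_x>j)=h_\ell-\int_0^x\mathbb E\,h_{\ell-N_y}\,dy. \tag{3}$$
For $Q=(Q_0,\dots,Q_{B-1})\in\mathbb R^B$, put
$$L_\ell(Q,x)=K_\ell(Q,x)\quad(\ell<B),\qquad L_B(Q,x)=1-xQ_{B-1},$$
$$G_B(Q,x)=\max_{0\le\ell\le B}L_\ell(Q,x).$$

We call $Q$ a *distribution vector* if $0\le Q_0\le\dots\le Q_{B-1}\le1$. It then represents the law on $\{0,\dots,B\}$ with masses $q_\ell=Q_\ell-Q_{\ell-1}$ for $\ell<B$ and $q_B=1-Q_{B-1}$. In that case $(1-x)^+\le G_B(Q,x)\le1$, so $G_B(Q,\cdot)$ is an age requirement.

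The next lemma says that the battery distribution bounds the entire age tail from below, and that threshold policies attain the bound.

**Lemma 1.** *(a) For every online policy $\pi$ with capacity $B$, there are a distribution vector $Q$ and times $t_n\to\infty$ such that $\liminf_nT_{\pi,t_n}(x)\ge G_B(Q,x)$ for all $x$.*

*(b) For a monotone threshold policy, the linear system*
$$L_\ell(Q,\tau_\ell)=L_{\ell-1}(Q,\tau_\ell),\qquad\ell=1,\dots,B, \tag{4}$$
*has a unique solution $Q$. It is the long-run distribution vector of the battery, it has $Q_0>0$, and $T_{\pi,t}(x)\to G_B(Q,x)$ for all $x$.*

*Proof.* See Appendix A. ∎

For an age requirement $g$, define
$$\rho(g)=\sup_{x>0}\frac{1-g(x)}{x},\qquad u_\ell=\inf_{x\ge0}\,e^x\Big[g(x)+\sum_{j=1}^{\ell}u_{\ell-j}\Pr(N_x>j)\Big]\quad(\ell\ge0). \tag{5}$$

**Theorem 2.** *For an age requirement $g$ and a capacity $B$, the following are equivalent.*

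1. *Some online policy meets $g$.*
2. *Some $Q\in\mathbb R^B$ satisfies $G_B(Q,x)\le g(x)$ for all $x$.*
3. *$u_{B-1}\ge\rho(g)$.*
4. *Some monotone threshold policy meets $g$.*

*When these hold, put $Q=(u_0,\dots,u_{B-1})$ in (4). Each equation then has a unique root $\tau_\ell\ge0$, and these roots define a monotone threshold policy that meets $g$.*

*Proof.* See Appendix B. ∎

Let $\nu$ be the Stieltjes measure of $p$, so that $p(y)=p(0)+\nu([0,y))$ for all but countably many $y$.

**Corollary 2.** *For every age penalty,*
$$\bar p_B^*=p(0)+\min_Q\int G_B(Q,x)\,\nu(dx), \tag{6}$$
*where $Q$ ranges over distribution vectors. The objective is convex in $Q$, and a monotone threshold policy attains $\bar p^*_B$.*

*Proof.* See Appendix B. ∎

The last assertion recovers Theorems 1 and 2 of [1] without their growth conditions on $p$.

### B. An Algorithm for Sizing the Battery

Theorem 2 gives the following procedure.

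1. Compute $\rho(g)$.
2. Compute $u_0,u_1,\dots$ from (5), and stop at the first $\ell$ with $u_\ell\ge\rho(g)$.
3. Return $B=\ell+1$ and the roots of the $B$ scalar equations (4).

The returned capacity is the smallest possible. If no such $\ell$ exists, no finite battery suffices. With $m$ constraints, each $u_\ell$ is the minimum of $1$ and $m$ explicit numbers.

### C. Adding One Unit of Storage

Theorem 2 reduces Theorem 1 to the following deterministic inequality, which is the main step of the proof.

**Lemma 2.** *Let $c=\sigma_B/\sigma_{B+1}$. For every distribution vector $Q\in\mathbb R^B$, there is $Q'\in\mathbb R^{B+1}$ such that*
$$G_{B+1}(Q',x)\le c\,G_B(Q,x)+(1-c)(1-x)^+\qquad\text{for all }x\ge0 .$$

*Proof.* See Appendix D. ∎

The proof uses two constructions. If some level below $B$ has large mass, or if the battery is seldom full, we insert a new level into the battery distribution. Otherwise we stretch the whole distribution by one level, using weights that are exact for the extremal deadline.

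## V. Numerical Results

Table I evaluates (1). The third column is the fraction $1-\sigma_1/\sigma_B$ of the unit-battery excess that capacity $B$ is guaranteed to remove. The last column is the fraction removed for the average age, computed from the values $0.90$, $0.72$, $0.64$, $0.604$ reported in [1] and the limit $0.5$.

**Table I. Reduction of the excess penalty relative to a unit battery**

| $B$ | $\sigma_B$ | Guaranteed for every penalty | Average age |
|---|---|---|---|
| 1 | 3.7183 | 0% | 0% |
| 2 | 5.6708 | 34.4% | 45% |
| 3 | 7.6666 | 51.5% | 65% |
| 4 | 9.6666 | 61.5% | 74% |
| 10 | 21.6667 | 82.8% | – |
| 18 | 37.6667 | 90.1% | – |

It is reported in [1] that the second unit yields more than half of the possible reduction in average age. The values there support this relative to $B=4$, but relative to an infinite battery the share is about 45%. Three units always yield more than half.

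To illustrate Theorem 2, require $T_\pi(0.5)\le0.53$ and $T_\pi(2)\le0.03$. Then $\rho(g)=0.94$ and $(u_0,u_1,u_2)\approx(0.222,\,0.907,\,1)$, so exactly three units are needed. The same recursion shows that either constraint alone needs only two. Sizing the battery for each constraint separately is therefore not enough.

## VI. Conclusion

For unit Poisson energy arrivals and instantaneous error-free updates, $\sigma_B\,\varepsilon_B(p)$ is non-increasing in $B$ for every non-decreasing penalty. It is constant for a deadline at the mean inter-arrival time. This determines exactly the improvement that extra storage guarantees when the penalty is unknown. When the freshness requirement is known, recursion (5) gives the exact capacity needed. We have not treated erasures, transmission delays or energy processes with memory.

## Appendix

### A. The Proof of Lemma 1

Definition (3) can be rewritten as
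$$K_\ell(h,x)=\mathbb E\sum_{j\le\ell-N_x}h_j-\sum_{j<\ell}h_j. \tag{7}$$
If $Y$ has distribution vector $Q$ and is independent of $N_x$, it follows that
$$L_\ell(Q,x)=\mathbb E\big[(\ell+1-Y-N_x)^+-(\ell-Y)^+\big],\qquad0\le\ell<B. \tag{8}$$

**(a)** Choose $t_n\to\infty$ so that the battery distribution averaged over $[0,t_n]$ converges. Call the limit $Q$. Fix $x$ and $\ell<B$, and let $M=H(t+x)-H(t)$. On every sample path,
$$(\ell+1-E(t)-M)^+\le(\ell-E(t+x))^++\mathbf 1\{\Delta(t+x)\ge x\}. \tag{9}$$
Indeed, if there is an update in $(t,t+x]$, then $E(t+x)\le E(t)+M-1$. Otherwise the indicator equals one and $E(t+x)\le E(t)+M$.

Take expectations in (9) and average over $t\in[0,t_n]$. The variable $M$ is independent of $E(t)$. The time shift by $x$ changes the averages by $o(1)$, and the age equals $x$ only on a null set of times. By (8), $\liminf_nT_{\pi,t_n}(x)\ge L_\ell(Q,x)$.

For $\ell=B$, let $A(t)$ count the updates up to time $t$. It differs from the number of stored arrivals by at most $B$, so
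$$\mathbb EA(t)=\int_0^t\Pr(E(s)<B)\,ds+O(1).$$
The time in $[0,t]$ with age at most $x$ is at most $x(A(t)+1)$. Hence $\liminf_nT_{\pi,t_n}(x)\ge1-xQ_{B-1}$.

**(b)** A monotone threshold policy has $\Delta(t)<\tau_{E(t)}$ at all times. We claim that (9) is an equality when $\tau_{\ell+1}\le x\le\tau_\ell$. There are three cases.

- There is no update in $(t,t+x]$. Then $\Delta(t+x)\ge\tau_{\ell+1}$, so $E(t+x)\le\ell<B$. No energy was lost, so $E(t+x)=E(t)+M$ and equality holds.
- There is an update and $E(t+x)\ge\ell$. The right side of (9) is zero, and so is the left.
- There is an update and $E(t+x)<\ell$. The last update was sent from a level at most $\ell$, hence at an age at least $\tau_\ell\ge x$. It is therefore the only update in the window, and the battery never exceeded $\ell$ there. Thus $E(t+x)=E(t)+M-1$ and equality holds.

For $x\le\tau_B$, every inter-update time is at least $x$. The time with age at most $x$ is then $xA(t)+O(1)$.

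Consequently, along any sequence $t_n$ as in (a), $T_{\pi,t_n}(x)\to L_\ell(Q,x)$ whenever $\tau_{\ell+1}\le x\le\tau_\ell$ and $0\le\ell\le B$. By (a), this limit equals $G_B(Q,x)$. The two expressions for it at $x=\tau_\ell$ give (4).

For $1\le\ell<B$, equation $\ell$ of (4) determines $Q_\ell$ as a linear function of $Q_0,\dots,Q_{\ell-1}$. So the solutions of these equations form a line through the origin, parametrized by $Q_0$. The last equation sets a linear function of $Q$ equal to one. Hence (4) has at most one solution, and that solution has $Q_0\ne0$. All subsequential limits therefore coincide, which proves (b). ∎

### B. The Proofs of Theorem 2 and Corollary 2

Statement 4 implies statement 1, and statement 1 implies statement 2 by Lemma 1(a).

**2 implies 3.** For $\ell<B$, the inequality $L_\ell(Q,x)\le g(x)$ reads
$$Q_\ell\le e^x\Big[g(x)+\sum_{j=1}^\ell Q_{\ell-j}\Pr(N_x>j)\Big].$$
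Induction gives $Q_\ell\le u_\ell$. The inequality for $L_B$ gives $Q_{B-1}\ge\rho(g)$.

**3 implies 4.** By induction and $g(0)=1$, we have $0\le u_0\le u_1\le\dots\le1$. Moreover $u_0>0$. Otherwise (5) would give $u_\ell=0$ for all $\ell$, so $\rho(g)=0$ and $g\equiv1$, which forces $u_0=1$.

Write $u=(u_0,\dots,u_{B-1})$ and $L_\ell(x)=L_\ell(u,x)$. By (5) and statement 3, $G_B(u,\cdot)\le g$ and
$$\inf_xe^x\big(g(x)-L_\ell(x)\big)=0\qquad(0\le\ell<B). \tag{10}$$
Let $D_\ell=L_\ell-L_{\ell-1}$ for $1\le\ell\le B$. By (7) and (3),
$$D_\ell(x)=\mathbb E\,u_{\ell-N_x}-u_{\ell-1}\quad(\ell<B),\qquad D_B'(x)=\mathbb E\,u_{B-1-N_x}-u_{B-1}.$$
Each $D_\ell$ is non-negative at zero. Since $u$ is non-decreasing and $u_0>0$, each is also strictly decreasing and eventually negative. It therefore has a unique root $\tau_\ell\ge0$.

Suppose that $\tau_\ell<m<\tau_{\ell+1}$ for some $1\le\ell<B$. Then
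$$g(x)-L_\ell(x)\ge\begin{cases}D_{\ell+1}(m)>0,&x\le m,\\-D_\ell(m)>0,&x\ge m.\end{cases}$$
This contradicts (10), so the thresholds are monotone. The vector $u$ solves (4) for them. By Lemma 1(b), the resulting policy has tail $G_B(u,\cdot)\le g$. This proves Theorem 2. ∎

**Corollary 2.** The age spends zero time in any countable set. So the expected average penalty up to time $t$ is $p(0)+\int T_{\pi,t}\,d\nu$. Lemma 1(a) and Fatou's lemma show that no policy costs less than the right side of (6).

The objective in (6) is convex, because $G_B$ is a maximum of affine functions of $Q$. It is lower semicontinuous by Fatou's lemma, so it has a minimizer $Q$. Theorem 2 gives a monotone threshold policy $\pi$ with $T_\pi\le G_B(Q,\cdot)$.

It remains to show that $\bar p_\pi=p(0)+\int T_\pi\,d\nu$. For $x\ge\tau_1$, the event $\Delta(t)>x$ requires that no energy arrive in $(t-x,t]$. Hence $T_{\pi,t}(x)\le e^{-x}$ for such $x$. If $\int e^{-x}\nu(dx)<\infty$, dominated convergence applies. Otherwise both sides are infinite, since $T_\pi$ is at least a positive multiple of $e^{-x}$ by Lemma 1(b). ∎

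### C. Useful Results on the Sequence $\sigma_n$

Define $w_n$ by the power series
$$w(\xi)=\sum_{n\ge0}w_n\xi^n=\frac{1-\xi}{e^{\xi-1}-\xi}.$$
By (3), the sequence $K_\ell(h,1)$ has generating function $h(\xi)/w(\xi)$. Hence
$$h_\ell=\sum_{n\ge0}w_nK_{\ell-n}(h,1). \tag{11}$$
The expansion $1/(e^{\xi-1}-\xi)=\sum_{k\ge1}\xi^{k-1}e^{k(1-\xi)}$ shows that $\sigma_n=1+\sum_{j<n}w_j$. Put
$$z_n=\frac{\sigma_n}{w_n},\qquad f_n(s)=\mathbb E\,w_{n-N_{1-s}}\quad(0\le s\le1),$$
so that $f_n(1)=w_n$. For $n\ge3$ let $r_n=0.006\,(0.4)^{n-3}$. We will use
$$\sum_{n\ge3}nr_n<0.037,\qquad\sum_{n\ge3}(n+1)r_n<0.047. \tag{12}$$

**Lemma 3.** *(a) The ranges of $f_1,f_2,\dots$ are nested intervals containing $2$. The first three lie in $[1.718,2.051]$, $[1.952,2.009]$ and $[1.9957,2.0017]$. For $n\ge3$, the range of $f_n$ has length at most $r_n$. Also, $w_n=f_{n+1}(0)$ for $n\ge1$.*

*(b) Inequality (2) holds, and $0.82\le z_n-n\le0.91$ for all $n\ge1$.*

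*Proof.* We have $f_0(s)=e^s$ and $f_{n+1}'=f_{n+1}-f_n$. The identities $w(\xi)e^{\xi-1}=\xi w(\xi)+1-\xi$ and $K_n(w,1)=\mathbf 1\{n=0\}$ give
$$f_{n+1}(0)=w_n-\mathbf 1\{n=0\}=\int_0^1f_n(t)\,dt .$$
Solving the differential equation yields
$$f_{n+1}(s)=\int_0^1\big(e^s-e^{s-t}\mathbf 1\{t<s\}\big)f_n(t)\,dt.$$
The kernel is a probability density in $t$. It is at least $\min\{1,e^t-1\}$, whose integral is $2-2\ln2>0.6$. So the ranges are nested, and each is at most $0.4$ times as long as the previous one.

Since $w(\xi)=\frac2{1-\xi}+\frac23+o(1)$ as $\xi\uparrow1$, the common point of the ranges is $2$, and $\sum_{n\ge0}(w_n-2)=\frac23$.

The first three functions are
$$\begin{aligned}f_1(s)&=e^s(e-1-s),\\ f_2(s)&=e^s\big(w_1-(e-1)s+\tfrac12s^2\big),\\ f_3(s)&=e^s\big(w_2-w_1s+\tfrac12(e-1)s^2-\tfrac16s^3\big),\end{aligned}$$
where $w_1=e^2-2e=1.95249\ldots$ and $w_2=e(w_1-e+\frac32)=1.99579\ldots$. Their critical points are roots of polynomials of degree at most three. Evaluating there and at the endpoints shows that each minimum is at $s=0$. The maxima are approximately $2.05091$, $2.00870$ and $2.00167$, attained at $s\approx0.718$, $0.500$ and $0.314$. This proves (a).

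For $j\ge2$, part (a) gives $|w_j-2|\le r_{j+1}$. Together with $\sigma_n=2n+\frac53-\sum_{j\ge n}(w_j-2)$, this proves (2). For $n\ge2$ it follows that $|\sigma_n-nw_n-\frac53|\le0.022$. Dividing by $w_n\in[1.9957,2.0017]$ gives $z_n-n\in[0.82,0.85]$. The case $n=1$ follows from the values
$$z_0=1/e,\qquad z_1=1.9043\ldots,\qquad z_2=2.8413\ldots, \tag{13}$$
which are also used below. ∎

**Lemma 4.** *For $n\ge1$ and $0\le x\le1$,*
$$\sum_{m\ge1}\Pr(N_x>n+m)\le0.4\,\Pr(N_x>n).$$

*Proof.* Assume $x>0$. The left side divided by $\Pr(N_x>n)$ is the conditional mean of $N_x-n-1$ given $N_x>n$. This conditional law has weights proportional to $x^i/(n+1+i)!$ for $i\ge0$. In likelihood-ratio order it increases with $x$ and decreases with $n$. Its mean is therefore largest at $x=n=1$, where it equals $(3-e)/(e-2)<0.4$. ∎

### D. The Proof of Lemma 2

Write $L_\ell(x)=L_\ell(Q,x)$ and $G(x)=G_B(Q,x)$, with $L_{-1}=0$. Put $\beta=1/z_B<1$, so that $c=1/(1+\beta)$ and $1-c=c\beta$. We look for $Q'$ of the form
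$$Q'_\ell=c\,(Q_{\ell-1}+h_\ell)\quad(0\le\ell\le B),\qquad h_B=\beta.$$
The last function in $G_{B+1}(Q',\cdot)$ is then
$$1-xQ'_B=cL_B(x)+(1-c)(1-x),$$
which obeys the required bound. By linearity of $K_\ell$, it remains to find $h$ with $h_B=\beta$ and
$$L_{\ell-1}(x)+K_\ell(h,x)\le G(x)+\beta(1-x)^+\qquad(0\le\ell\le B,\ x\ge0). \tag{14}$$
Since $\sum_{j\ge0}\Pr(N_x>j)=x$, whenever $h_\ell=\beta$ we have
$$K_\ell(h,x)-\beta(1-x)=\sum_{j\ge1}(\beta-h_{\ell-j})\Pr(N_x>j). \tag{15}$$

#### Case 1: $q_k\ge1.4\beta$ for some $k<B$, or $q_B\le0.42\beta$

We first find $k\in\{0,\dots,B-1\}$ such that
$$\sum_{m\ge0}(q_{k-m}-\beta)\Pr(N_x>n+m)\ge0\qquad(n\ge1,\ 0\le x\le1). \tag{16}$$
If $q_k\ge1.4\beta$, this follows directly from Lemma 4.

If $q_B\le0.42\beta$, let $k$ maximize $S_k=\sum_{j=0}^k(q_j-\beta)$ over $0\le k<B$. By Lemma 3(b),
$$S_k\ge S_{B-1}=(z_B-B)\beta-q_B\ge0.4\beta .$$
The sums $S_k-S_j$ with $0\le j<k$ are non-negative, and $\Pr(N_x>n+m)$ is non-increasing in $m$. Summation by parts shows that the terms of (16) with $m\le k$ total at least $0.4\beta\Pr(N_x>n+k)$. By Lemma 4, the remaining terms total at least $-0.4\beta\Pr(N_x>n+k)$. So (16) holds.

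Now take $h_\ell=q_\ell$ for $\ell\le k$ and $h_\ell=\beta$ for $\ell>k$.

- For $\ell\le k$, the left side of (14) equals $L_\ell(x)\le G(x)$.
- For $\ell>k$ and $x\le1$, (15) and (16) with $n=\ell-k$ give $K_\ell(h,x)\le\beta(1-x)$.
- For $\ell>k$ and $x\ge1$, (3) and $h\ge0$ give $K_\ell(h,x)\le K_\ell(h,1)\le0$.

Thus (14) holds.

#### Case 2: $q_k<1.4\beta$ for all $k<B$, and $q_B>0.42\beta$

*Step 1: the construction.* Let $a_\ell=L_\ell(1)$ and $d_\ell=a_\ell-a_{\ell-1}$. By (8), for $\ell<B$,
$$L_\ell(x)=(1-x)Q_\ell+\sum_{m\ge0}q_{\ell-m}\,\mathbb E(N_x-1-m)^+. \tag{17}$$
The expectations in (17) sum to $x^2/2$. Hence
$$0\le a_\ell\le0.7\beta\quad(\ell<B),\qquad a_B=q_B>0.42\beta. \tag{18}$$
By (11), $Q_\ell=\sum_nw_na_{\ell-n}$ and $q_\ell=\sum_nw_nd_{\ell-n}$ for $\ell<B$. In particular,
$$\sum_{n=0}^B\sigma_nd_{B-n}=a_B+\sum_{j=0}^{B-1}w_{B-1-j}a_j=q_B+Q_{B-1}=1. \tag{19}$$

Put $\phi_\ell=\beta z_{B-\ell}$. By Lemma 3(b), $1=\phi_0>\dots>\phi_B=\beta/e$. Define
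$$h_\ell=\sum_{n=0}^\ell w_n\phi_{\ell-n}d_{\ell-n}\qquad(0\le\ell\le B).$$
Then $h_B=\beta$ by (19). Also $K_\ell(h,1)=\phi_\ell d_\ell$, so the function
$$M_\ell(x)=K_\ell(h,x)-\phi_\ell\big(L_\ell(x)-L_{\ell-1}(x)\big)$$
vanishes at $x=1$.

*Step 2: the levels $\ell<B$.* The left side of (14) equals $(1-\phi_\ell)L_{\ell-1}+\phi_\ell L_\ell+M_\ell$. So it suffices to prove $M_\ell(x)\le\beta(1-x)^+$. By (3),
$$-M_\ell'(y)=\mathbb E\big[h_{\ell-N_y}-\phi_\ell\,q_{\ell-N_y}\big]. \tag{20}$$

Fix $y\in[0,1]$. Put $i=B-\ell\ge1$ and $\gamma_n=(z_{i+n}-z_i)f_n(1-y)$, so that $\gamma_0=0$. Substituting the convolution formulas for $h$ and $q$ into (20) gives
$$-\frac{M_\ell'(y)}\beta=\sum_{n\ge1}\gamma_nd_{\ell-n}=\sum_{n=1}^{\ell}a_{\ell-n}(\gamma_n-\gamma_{n-1}). \tag{21}$$
For $n\ge0$, define
$$\eta_n=(z_{i+n}-z_i)\big(f_n(1-y)-2\big)+z_{i+n}(2-w_{i+n}).$$
Then $\gamma_n=\sigma_{i+n}-2z_i+\eta_n$, and so
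$$\gamma_n-\gamma_{n-1}=w_{i+n-1}+\eta_n-\eta_{n-1}.$$

Lemma 3 gives $0\le z_{i+n}-z_i\le1.09n$ and $z_1|2-w_1|<0.091$. It also gives $z_m|2-w_m|\le(m+1)r_{m+1}$ for $m\ge2$. With (12),
$$\sum_{n\ge0}|\eta_n|\le1.09\,(0.282+2\cdot0.048+0.037)+0.091+0.037<0.59 .$$
Since $w_{i+n-1}>1.95$, every term in the last sum of (21) is non-negative. By (18) and (19), that sum is at most
$$\sum_{j<\ell}w_{B-1-j}a_j+0.7\beta\sum_{n\ge0}|\eta_n|\le1-0.42\beta+0.413\beta<1 .$$
Thus $0\le-M_\ell'\le\beta$ on $[0,1]$. Integrating from $x$ to $1$ gives $M_\ell(x)\le\beta(1-x)$ for $x\le1$.

Taking $y=0$ at each level $j<B$ also shows that $h_j\ge\phi_jq_j\ge0$. Since $\phi_j\ge\phi_\ell$ for $j\le\ell$, expression (20) is non-negative for every $y\ge0$. Hence $M_\ell(x)\le0$ for $x\ge1$.

*Step 3: the level $\ell=B$.* Let $D=L_B-L_{B-1}$. Since $G\ge L_{B-1}+D^+$, it suffices to prove
$$K_B(h,x)\le D(x)^++\beta(1-x)^+. \tag{22}$$
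By (17),
$$D(x)=q_B-\sum_{m\ge0}q_{B-1-m}\,\mathbb E(N_x-1-m)^+\ge(0.42-0.7x^2)\beta.$$
In particular, $D$ is non-increasing, and $D(1)=d_B$. We treat three ranges of $x$.

*(i) $x\le0.6$.* By (15) and $h\ge0$,
$$K_B(h,x)-\beta(1-x)\le\beta(x-1+e^{-x})<0.15\beta<D(x).$$

*(ii) $x\ge1$.* By (3),
$$e^xK_B(h,x)=\beta-\sum_{j\ge1}h_{B-j}\sum_{m>j}\frac{x^m}{m!}.$$
At $x=1$ the left side is $\beta d_B$, so the double sum equals $\beta(1-d_B)=\beta(Q_{B-1}+a_{B-1})$. For $x\ge1$ the double sum is at least $x$ times this value, because $h\ge0$. Also $L_{B-1}(x)\le a_{B-1}\le xa_{B-1}$. Therefore
$$e^xK_B(h,x)\le\beta\big(L_B(x)-xa_{B-1}\big)\le\beta D(x),$$
which implies (22).

*(iii) $0.6\le x\le1$.* Let $y\in[0.6,1]$, and abbreviate $f_n(1-y)$ to $f_n$. We have
$$\mathbb E\,h_{B-N_y}=\beta\sum_{n\ge0}f_nz_nd_{B-n},\qquad D'(y)=\sum_{n\ge0}(f_n-w_n)a_{B-1-n}.$$
Using (19) and $\phi_B=\beta z_0$, we obtain
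$$-\frac{M_B'(y)}{\beta}=1+\sum_{n\ge0}(f_n-w_n)\psi_n,\qquad\psi_n=z_na_{B-n}-(z_n-z_0)a_{B-n-1}.$$
We bound the terms using (12), (13), (18) and Lemma 3.

- For $n=0$, the term equals $-(1-e^{-y})a_B$, which is at most $-0.189\beta$.
- For $n=1$, the function $f_1$ increases on $[0,0.4]$, so $f_1-w_1\in[-0.235,0.015]$. Since $a_{B-1}\ge0.42\beta-d_B^+$, we have $-0.28\beta-1.91d_B^+\le\psi_1\le1.34\beta$. The term is at most $0.066\beta+0.45d_B^+$.
- For $n=2$, we have $f_2-w_2\in[-0.044,0.014]$ and $\psi_2\in[-1.74\beta,2\beta]$. The term is at most $0.077\beta$.
- For $n\ge3$, we have $|f_n-w_n|\le r_n$ and $|\psi_n|\le0.7(n+1)\beta$. These terms total at most $0.033\beta$.

Since $0.066+0.077+0.033<0.189$, it follows that $-M_B'(y)\le\beta(1+0.45d_B^+)$. Integrate from $x$ to $1$ and use $d_B\le D(x)$. This gives
$$K_B(h,x)=\phi_BD(x)+M_B(x)\le(e^{-1}+0.18)\,\beta D(x)^++\beta(1-x).$$
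Hence (22) holds in this range too, and Lemma 2 is proved. ∎

### E. The Proof of Theorem 1

Let $Q\in\mathbb R^b$ be a distribution vector. We claim that for every $B\ge b$ there is a monotone threshold policy $\pi_B$ with capacity $B$ such that, for all $x$,
$$T_{\pi_B}(x)-(1-x)^+\le\frac{\sigma_b}{\sigma_B}\Big(G_b(Q,x)-(1-x)^+\Big). \tag{23}$$
For $B=b$, apply Theorem 2 to $g=G_b(Q,\cdot)$.

Suppose that $\pi_B$ has been found. By Lemma 1(b), $T_{\pi_B}=G_B(\widetilde Q,\cdot)$ for a distribution vector $\widetilde Q$. Consider the age requirement
$$g(x)=c\,T_{\pi_B}(x)+(1-c)(1-x)^+,\qquad c=\sigma_B/\sigma_{B+1}.$$
By Lemma 2, it satisfies statement 2 of Theorem 2 with capacity $B+1$. Statement 4 then provides $\pi_{B+1}$. This proves (23).

**(a)** Take $Q$ from Lemma 1(a), so that $G_b(Q,\cdot)\le T_\pi$, and apply (23).

**(b)** Since $\bar p_\infty=p(0)+\int(1-x)^+\nu(dx)$, Corollary 2 gives
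$$\varepsilon_n(p)=\min_Q\int\big(G_n(Q,x)-(1-x)^+\big)\,\nu(dx)\ge0. \tag{24}$$
Take $Q$ to be a minimizer for $n=b$, and integrate (23) against $\nu$. By Lemma 1(b) and (24), the integral of the left side is at least $\varepsilon_B(p)$.

**(c)** For $p(x)=\mathbf 1\{x>1\}$, (24) reads $\varepsilon_n(p)=\min_Q\max_\ell a_\ell$, where $a_\ell=L_\ell(Q,1)$. By (11), every distribution vector in $\mathbb R^n$ satisfies
$$a_n+\sum_{j=0}^{n-1}w_{n-1-j}\,a_j=1.$$
The coefficients are positive and sum to $\sigma_n$, so $\max_\ell a_\ell\ge1/\sigma_n$. When all thresholds equal one, (4) makes all the $a_\ell$ equal, and the bound is attained. Hence $\varepsilon_n(p)=1/\sigma_n$.

Finally, for $\theta>0$ the penalty $p_\theta(x)=\mathbf 1\{x>1\}+\theta x$ is unbounded and sub-exponential. By (24) and the same policy,
$$\frac1{\sigma_n}\le\varepsilon_n(p_\theta)\le\frac1{\sigma_n}+O(\theta).$$
So $\varepsilon_B(p_\theta)/\varepsilon_b(p_\theta)\to\sigma_b/\sigma_B$ as $\theta\downarrow0$. ∎
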